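# Optimal sampling strategies for covariance trees with arbitrary correlation progression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which $n$ leaves of a symmetric covariance tree yield the best linear estimate of its root. Ribeiro, Riedi and Baraniuk proved that uniform sampling is best when the covariance of two leaves increases with their proximity. They conjectured that clustered sampling is best when it decreases. We remove the monotonicity assumption. Each scale has an explicit *index*, and sorting the scales by index produces Cantor-like samples that are exactly optimal whatever the covariances. On a $\sigma$-ary tree this settles all sizes $k\sigma^p$ with $k\le\sigma$, and a second index gives the worst samples. When the covariance is unimodal in the proximity, a linear-time *block water-filling* scheme gives nested optimal samples of every size. In particular the conjecture holds, and it extends to all sample sizes. For every other pattern of rises and falls in the covariance, optimal samples can fail to be nested.

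## 1. Introduction

A spatial population can often be divided into regions, subregions, and so on down to single units. We study how a sample should be spread over this hierarchy when the population is persistent at some scales and anti-persistent at others.

### 1.1. Optimal sampling on a tree

Place the zero-mean values of the units at the leaves of a tree. The root $V_\emptyset$ is the quantity to be estimated, typically the population total. For a set $L$ of leaves, let $\mathcal E(V_\emptyset|L)$ be the least mean-squared error of a linear estimator of the root based on $L$. Among samples of size $n$, an *optimal* sample minimizes this error and a *worst case* sample maximizes it.

In a *covariance tree* of depth $D$, two leaves whose lowest common ancestor is at scale $j$ have covariance $c_j$. The root has the same covariance with every leaf. We call $c_0,\dots,c_{D-1}$ the *correlation progression*.

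### 1.2. Monotone correlation progression

Ribeiro, Riedi and Baraniuk [11] treated positive progression, $0<c_0<\dots<c_{D-1}$, and negative progression, $c_0>\dots>c_{D-1}$. Their Theorem 4.1 shows that uniform samples are optimal on symmetric trees with positive progression.

For $\sigma$-ary trees and $n=\sigma^p$, their Theorem 4.2 identifies the worst case. It is clustered under positive progression and uniform under negative progression. Their Conjecture 4.1 asserts, for the same trees and sizes, that clustered samples are optimal under negative progression.

Both classes are narrow. By (2.3) below, they require the variances of the Haar wavelet coefficients to be monotone across scales. One peak or dip in this spectrum places a process outside both classes.

### 1.3. Summary of results and paper organization

Our first result, Theorem 3.1, makes no assumption on the progression and allows the branching number to vary with scale. It gives optimal and worst case samples in closed form, with their errors, at sizes that include all those of [11, Theorem 4.2]. It also gives uniqueness, up to symmetry, when the indices are distinct. Uniform and clustered sampling turn out to be two of $D!$ patterns, each of which is optimal for some tree.

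Our second result, Theorem 4.1, covers every sample size when the progression is unimodal. As a consequence we obtain the best and worst samples of every size for both monotone classes. Theorem 4.2 shows that unimodality is the widest condition on the signs of $c_j-c_{j-1}$ that guarantees nested solutions.

Section 2 sets up the model. Sections 3 and 4 present the two results, and Section 5 works through examples. Sections 6 and 7 discuss related work and open questions. The longer proofs are in the Appendix.

## 2. Covariance trees

### 2.1. Terminology and notation

All trees are *symmetric*: each node $\gamma$ at scale $j<D$ has $P_j\ge2$ children $\gamma k$, $0\le k<P_j$. Such a node has $N_j:=P_j\cdots P_{D-1}$ leaves below it. We set $N_D:=1$ and $N:=N_0$. A leaf is a string $x=(x_0,\dots,x_{D-1})$ with $0\le x_j<P_j$. The *proximity* of two distinct leaves is the first position at which they differ.

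Leaves of proximity $j$ have covariance $c_j$. Each leaf has variance $c_D$, and covariance $\rho\neq0$ with the root. As in [11], we assume that the covariance matrix $Q$ of the leaves is positive definite. With $Q_L$ its principal submatrix on $L$, we have

$$
\mathcal E(V_\emptyset|L)=\operatorname{var}(V_\emptyset)-\rho^2C(L),\qquad C(L):=\mathbf 1^TQ_L^{-1}\mathbf 1. \tag{2.1}
$$

We call $C(L)$ the *capacity* of $L$, and give the empty set capacity $0$. Optimal samples are those of largest capacity.

**Definition 2.1.** Two samples are *equivalent* if one is obtained from the other by permuting the children of nodes. A sample is *uniform* if the numbers of its leaves below any two siblings differ by at most one. A sample of size $n$ is *clustered* if it is equivalent to the $n$ leftmost leaves.

Equivalent samples have equal capacity. By induction on depth, uniform samples of equal size are equivalent. A clustered sample of size $N_j$ consists of all leaves of one node, as in [11].

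### 2.2. Recursion and duality

Let $B_j$ be the matrix with entry $1$ for leaves below a common node at scale $j$, and entry $0$ otherwise. The matrices $\Pi_j:=B_j/N_j$ are increasing orthogonal projections. With $d_0:=c_0$, $d_j:=c_j-c_{j-1}$ and $\Pi_{-1}:=0$,

$$
Q=\sum_{j=0}^Dd_jB_j=\sum_{j=0}^D\lambda_j(\Pi_j-\Pi_{j-1}),\qquad \lambda_j:=\sum_{i\ge j}d_iN_i. \tag{2.2}
$$

Thus the $\lambda_j$ are the eigenvalues of $Q$. They are positive, and

$$
d_jN_j=\lambda_j-\lambda_{j+1},\qquad j<D. \tag{2.3}
$$

For $\gamma$ at scale $j$, let $L_\gamma$ be the part of $L$ below $\gamma$. Let $C_\gamma(L)$ be the capacity of $L_\gamma$ computed with $\sum_{i\ge j}d_iB_i$ in place of $Q$. Write $\phi_d(s):=s/(1+ds)$, so that $\phi_d\circ\phi_e=\phi_{d+e}$.

**Lemma 2.1.** *For $\gamma$ at scale $j<D$,*

$$
C_\gamma(L)=\phi_{d_j}\Big(\sum_kC_{\gamma k}(L)\Big). \tag{2.4}
$$

*The sum lies in $[0,N_j/\lambda_{j+1}]$, which $\phi_{d_j}$ maps strictly increasingly onto $[0,N_j/\lambda_j]$. The right endpoints are attained when $L$ contains all leaves of $\gamma$. Moreover, $C$ is strictly increasing under inclusion, and all entries of $Q_L^{-1}\mathbf 1$ are positive.*

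The last statement is essential below. The weights of the best estimator share one sign even when some covariances are negative.

**Lemma 2.2.** *The matrix $Q^{-1}$ is the leaf covariance matrix of a* dual tree *of the same shape, with $\tilde d_j=-d_j/(\lambda_j\lambda_{j+1})$ for $j<D$. Its capacity $\tilde C$ satisfies*

$$
C(L)=N/\lambda_0-\tilde C(L^c)/\lambda_0^2. \tag{2.5}
$$

Duality therefore exchanges the rises and falls of the progression. It also turns worst case samples into complements of optimal samples.

## 3. Optimal leaf sets for arbitrary correlation progression

We first solve a relaxed problem in which branching numbers may be fractional. We then show that its solution bounds the capacity of every sample.

### 3.1. Product samples and scale indices

For a real vector $b\in\prod_{j<D}[1,P_j]$, put $\nu_j:=b_j\cdots b_{D-1}$, $\nu_D:=1$, and

$$
H(b):=c_D+\sum_{j<D}c_j(\nu_j-\nu_{j+1})=\sum_{j=0}^Dd_j\nu_j. \tag{3.1}
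$$

If $b$ is integral, the *product sample* $L=\{x:x_j<b_j\text{ for all }j\}$ has $\nu_0$ leaves. Every row of $Q_L$ sums to $H(b)$, so

$$
H(b)>0\quad\text{and}\quad C(L)=\nu_0/H(b). \tag{3.2}
$$

**Definition 3.1.** A *scale order* is a listing $\pi=(\pi_1,\dots,\pi_D)$ of $0,\dots,D-1$. Put $M_0:=1$ and $M_p:=P_{\pi_1}\cdots P_{\pi_p}$, and define

$$
I_\pi(n):=\Big\{x:\sum_{p=1}^Dx_{\pi_p}M_{p-1}<n\Big\}.
$$

The sizes $n=kM_{p-1}$, with $1\le p\le D$ and $k=1,\dots,P_{\pi_p}$, are called *regular* for $\pi$.

The order $(0,\dots,D-1)$ gives uniform samples and its reverse gives clustered samples. On a $\sigma$-ary tree the regular sizes are the numbers $k\sigma^p\le N$ with $1\le k\le\sigma$, whatever the order.

For real $\nu\in[M_{p-1},M_p]$, define the vector $b^\pi(\nu)$ as follows. Its coordinate $\pi_q$ equals $P_{\pi_q}$ for $q<p$, equals $\nu/M_{p-1}$ for $q=p$, and equals $1$ for $q>p$. For regular $n$, the set $I_\pi(n)$ is the product sample of $b^\pi(n)$.

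**Definition 3.2.** The *index* of scale $j<D$ is

$$
\tau_j:=T_0\circ T_1\circ\dots\circ T_{j-1}(c_j),\qquad T_i(y):=\min\Big\{y,\;c_i+\frac{y-c_i}{P_i}\Big\}, \tag{3.3}
$$

with $\tau_0:=c_0$. The *upper index* $\bar\tau_j$ is defined in the same way with $\max$ in place of $\min$.

Fix any scale order $\pi$ along which $\tau_j$ is non-decreasing. Let $h$ be the continuous function on $[1,N]$ with $h(1)=c_D$ and slope $\tau_{\pi_p}$ on $[M_{p-1},M_p]$. Likewise fix an order $\bar\pi$ along which $\bar\tau_j$ is non-increasing, and define $\bar h$ from $\bar\pi$ and $\bar\tau$.

**Lemma 3.1.** *For any real $c_0,\dots,c_D$ and any $b\in\prod_j[1,P_j]$,*

$$
h(\nu_0)\le H(b)\le\bar h(\nu_0).
$$

*Equality holds on the left for $b=b^\pi(\nu_0)$, and only for this $b$ if the $\tau_j$ are distinct. The same is true on the right with $\bar\pi$ and $\bar\tau_j$.*

### 3.2. Optimal and worst case solutions

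**Theorem 3.1.** *Consider a symmetric covariance tree with arbitrary correlation progression. Every sample $L$ of size $n\ge1$ satisfies*

$$
\frac{n}{\bar h(n)}\le C(L)\le\frac{n}{h(n)}. \tag{3.4}
$$

(i) *If $n$ is regular for $\pi$, then $I_\pi(n)$ attains the upper bound and is optimal. If the $\tau_j$ are distinct, every optimal sample is equivalent to it.*

(ii) *If $n$ is regular for $\bar\pi$, then $I_{\bar\pi}(n)$ attains the lower bound and is a worst case sample. If the $\bar\tau_j$ are distinct, every worst case sample is equivalent to it.*

Computing both orders takes $O(D^2)=O(\log^2N)$ arithmetic operations. The indices do not involve $c_D$, so adding white measurement noise leaves these solutions unchanged.

**Corollary 3.1.** *Conjecture 4.1 of* [11] *is true. Under negative progression the clustered samples are in fact the only optimal samples of size $N_j$.*

*Proof.* Each $T_i$ is strictly increasing and $T_j(c_j)=c_j$. Hence $\tau_{j+1}-\tau_j$ has the sign of $c_{j+1}-c_j$. The indices are therefore distinct and $\pi=(D-1,\dots,0)$. Apply Theorem 3.1(i). □

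The next corollary shows that none of the $D!$ orders can be discarded.

**Corollary 3.2.** *For every tree shape and every scale order $\pi$, there are covariances for which $I_\pi(n)$ is the unique optimal sample, up to equivalence, at each regular size.*

*Proof.* The map $T_0\circ\dots\circ T_{j-1}$ is a bijection of $\mathbb R$ determined by $c_0,\dots,c_{j-1}$. We can thus choose $c_0,\dots,c_{D-1}$ in turn so that $\tau_{\pi_p}=p$ for all $p$. Take $c_D$ large enough to make $Q$ positive definite, and let the root be the sum of the leaves. □

## 4. Optimal leaf sets of every size

**Definition 4.1.** The progression is *unimodal* if $c_0\le\dots\le c_m\ge\dots\ge c_{D-1}$ for some $m\in\{0,\dots,D-1\}$.

Both monotone classes are unimodal. By (2.3), unimodality gives $\lambda_{m+1}\le\dots\le\lambda_D$. We set $\lambda_{D+1}:=\infty$.

### 4.1. Block water-filling

The water-filling of [11] allocates one leaf at a time and relies on diminishing returns. Below scale $m$ the maps $\phi_{d_j}$ are convex, so returns can increase. We therefore allocate whole subtrees, and break them up when the coarser scales make this profitable.

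**Definition 4.2.** A *bucket* is a triple $(\beta,u,w)$, where $\beta$ is a node at some scale $i>m$ and $u\ge\lambda_iw>0$. Its *value* is $N_iuw$. It is *settled* if $u\le\lambda_{i+1}w$.

The value is the capacity gained by sampling all leaves of $\beta$. The ratio $u/w$ determines how that gain is distributed among them.

**Block water-filling scheme.** Give each node $\beta$ at scale $m+1$ the list consisting of the single bucket $(\beta,1,1/\lambda_{m+1})$. For $j=m,\dots,0$, form the list of each node at scale $j$ as follows.

**Step (a): Merge.** Take the first bucket of each child, then the second bucket of each child, and so on. If $j=0$, stop.

**Step (b): Rescale.** Let $S$ and $S'$ be the cumulative values of the merged list just before and just after a bucket. Simultaneously for all buckets, replace $(u,w)$ by

$$
\Big(\frac{u}{1+d_jS},\ \frac{w}{1+d_jS'}\Big).
$$

**Step (c): Split.** While some bucket $(\beta,u,w)$ at a scale $i$ is unsettled, replace it in place by the buckets $(\beta k,\,v_k,\,v_{k+1}/\lambda_{i+1})$, $k=0,\dots,P_i-1$, where

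$$
\frac1{v_k}:=\Big(1-\frac k{P_i}\Big)\frac1u+\frac k{P_i}\cdot\frac1{\lambda_{i+1}w},\qquad 0\le k\le P_i. \tag{4.1}
$$

Buckets at scale $D$ are settled, so Step (c) terminates. A list orders its leaves bucket by bucket, and from left to right within each bucket.

**Theorem 4.1.** *Consider a symmetric covariance tree with unimodal progression. For every $n$, the first $n$ leaves in the list of the root form an optimal sample. The whole ordering can be computed in $O(N)$ arithmetic operations.*

### 4.2. Worst case solutions and monotone progressions

**Corollary 4.1.** *If $-c_0,\dots,-c_{D-1}$ is unimodal, apply the scheme to the dual tree. For every $n$, the last $n$ leaves form a worst case sample of the original tree.*

*Proof.* By Lemma 2.2 the dual progression is unimodal. Combine Theorem 4.1 with (2.5). □

**Corollary 4.2.** *On any symmetric covariance tree the following holds for every sample size.*

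| Progression | Optimal | Worst case |
|---|---|---|
| $c_0\le\dots\le c_{D-1}$ | uniform | clustered |
| $c_0\ge\dots\ge c_{D-1}$ | clustered | uniform |

*Proof.* For $m=0$ the scheme lists the leaves from left to right. For $m=D-1$ all buckets are leaves, and repeated merging makes every initial segment uniform. Complements of uniform samples are uniform, and complements of clustered samples are clustered. Corollary 4.1 now gives the last column. □

For positive progression, the upper left entry is Theorem 4.1 of [11]. The right column was proved there for strict progressions on $\sigma$-ary trees with $n=\sigma^p$.

### 4.3. Unimodality cannot be dropped

A pattern of strict rises and falls is unimodal exactly when no fall is followed by a rise.

**Theorem 4.2.** *Prescribe strict signs for $d_1,\dots,d_{D-1}$, with $d_j<0<d_{j+1}$ for some $1\le j\le D-2$. There is a binary covariance tree with these signs in which no optimal sample of size $3$ lies in an optimal sample of size $4$.*

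For such a tree no ordering of the leaves is optimal at all sizes. In particular, some restriction on $n$ in Theorem 3.1(i) is unavoidable.

## 5. Numerical results

The following values are exact. Leaves are numbered $0,1,\dots$ from the left. The root is their sum, so the error divided by $\operatorname{var}(V_\emptyset)$ equals $1-\lambda_0C(L)/N$.

### 5.1. Oscillating progression

Take a binary tree of depth $4$ with $(c_0,\dots,c_4)=(0,a,-a,3a,3a+1)$ and $a>0$. Its eigenvalues are $1$ and $8a+1$. The indices are $\tau=(0,\,a/2,\,-a,\,a/2)$ and $\bar\tau=(0,a,0,3a)$. For $n=4$, Theorem 3.1 and (3.2) give:

| Sample | Leaves | Normalized error |
|---|---|---|
| optimal | 0, 2, 8, 10 | $3/(8a+4)$ |
| uniform | 0, 4, 8, 12 | $(8a+3)/(16a+4)$ |
| clustered | 0, 1, 2, 3 | $(8a+3)/(16a+4)$ |
| worst case | 0, 1, 4, 5 | $3/4$ |

As $a\to\infty$, the optimal sample beats both the uniform and the clustered sample by an unbounded factor.

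### 5.2. Unimodal progression

Take a binary tree of depth $3$ with $(c_0,\dots,c_3)=(0,2,1,4)$. Here $m=1$, $\lambda_2=1$ and $\lambda_3=3$. At scale $1$, Step (b) yields the parameters $(1,\frac15)$ and $(\frac15,\frac19)$. Only the first bucket splits, and the final order is $0,4,1,5,2,3,6,7$.

The scheme thus begins by alternating between the two halves and later adds sibling pairs. At $n=6$ it attains capacity $38/45$, compared with $5/6$ for a uniform sample.

## 6. Related work

The closest work is Ribeiro et al. [11], from which we take the model and the idea of water-filling recursively through scale. The use of constant row sums and of the bound $C(L)\ge n^2/\mathbf 1^TQ_L\mathbf 1$ also comes from their worst case analysis. Earlier, Hájek [7] and Bellhouse [1] studied optimal designs under positive convex correlation on the line and in the plane.

Recursion (2.4) is a form of the fusion rule of multiscale estimation (Chou et al. [2]). It is also the series and parallel law for resistors, here with some resistances negative. It yields a routine dynamic program for any one size $n$, at cost $O(n^2\sum_jP_j)$, which does not reveal the form of the solution.

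Emmerich et al. [4] give a similar program for Riesz energy on ultrametric spaces. They also show that maximizing $\mathbf 1^TQ_L^{-1}\mathbf 1$ is NP-hard for exponential kernels on general metric spaces [3]. Mahalanabis and Štefankovič [10] give approximation schemes for a related selection problem on graphs of bounded tree-width.

Nested optimal leaf sets are known for ultrametric perimeters (Grinberg and Petrov [6]) and for sums of concave functions of subtree counts (Grinberg and Liber [5]). The concavity in those results is the analogue of all $d_j$ being non-negative. Optimality of lexicographic initial segments goes back to Harper [8] and Lindsey [9], and our superadditivity argument is in their spirit.

## 7. Conclusions

At regular sizes, the best and worst samples of any symmetric covariance tree are found by sorting $D$ numbers. Under unimodal progression, block water-filling finds optimal samples of all sizes at once. Together with duality, this settles the conjecture of [11] and determines best and worst samples of every size for monotone progressions.

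Two questions remain. For non-unimodal progressions at irregular sizes, we have only the bound (3.4) and the dynamic program, and we do not know whether the optimum can be found in time polynomial in $\log N$. Also, both of our constructions use symmetry, and it is open how much of their structure survives on unbalanced trees.

## Appendix

*Proof of Lemma 2.1.* We induct upward from the leaves, and show also that the inverse of the matrix defining $C_\gamma(L)$ has positive row sums. At a leaf, $C_\gamma$ is $0$ or $1/\lambda_D$.

Let $\gamma$ be at scale $j<D$, with $L_\gamma$ non-empty. Its matrix is $A+d_j\mathbf 1\mathbf 1^T$, where $A$ is block diagonal with the matrices of the children as blocks. By induction $z:=A^{-1}\mathbf 1$ is positive and $s:=\mathbf 1^Tz=\sum_kC_{\gamma k}(L)$ lies in $[0,N_j/\lambda_{j+1}]$. The function $1+d_js$ is positive on this interval, since its endpoint values are $1$ and $\lambda_j/\lambda_{j+1}$.

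From $(A+d_j\mathbf 1\mathbf 1^T)z=(1+d_js)\mathbf 1$, the row sums of the inverse form the positive vector $z/(1+d_js)$. Summing its entries gives (2.4). The other claims follow from $\phi_{d_j}'>0$ and $\phi_{d_j}(N_j/\lambda_{j+1})=N_j/\lambda_j$. □

*Proof of Lemma 2.2.* Inverting (2.2) replaces each $\lambda_j$ by $1/\lambda_j$, and (2.3) then gives $\tilde d_j$. Put $K:=Q^{-1}$ and $U:=L^c$. By block inversion, $Q_L^{-1}$ padded with zeros equals $K-K_{\cdot U}K_U^{-1}K_{U\cdot}$. Sum all entries and use $K\mathbf 1=\mathbf 1/\lambda_0$. □

*Proof of Lemma 3.1.* The map $T_j$ is an increasing bijection of $\mathbb R$ with inverse

$$
T_j^{-1}(y)=\max_{1\le b_j\le P_j}\,[\,c_j+b_j(y-c_j)\,].
$$

Fix $t\in\mathbb R$, and set $t_0:=t$ and $t_{j+1}:=T_j^{-1}(t_j)$. Since $\nu_j=b_j\nu_{j+1}$, telescoping gives

$$
H(b)-t\nu_0=c_D-t_D+\sum_{j<D}\nu_{j+1}\big[t_{j+1}-c_j-b_j(t_j-c_j)\big]. \tag{A.1}
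$$

Each bracket is non-negative. If $t_j>c_j$, it vanishes only at $b_j=P_j$. If $t_j<c_j$, it vanishes only at $b_j=1$. If $t_j=c_j$, it always vanishes.

As $t=T_0\circ\dots\circ T_{j-1}(t_j)$, the sign of $t_j-c_j$ is that of $t-\tau_j$. Hence $b$ minimizes $H(b)-t\nu_0$ if and only if

$$
b_j=P_j\text{ whenever }\tau_j<t,\qquad b_j=1\text{ whenever }\tau_j>t. \tag{A.2}
$$

Take $t=\tau_{\pi_p}$. Every $b^\pi(\nu)$ with $\nu\in[M_{p-1},M_p]$ satisfies (A.2). Thus $H(b^\pi(\nu))$ has slope $\tau_{\pi_p}$ on this interval. Since $H(b^\pi(1))=c_D$, we get $H(b^\pi(\nu))=h(\nu)$ on $[1,N]$.

For any $b$ with $\nu_0\in[M_{p-1},M_p]$, comparison with the minimizer $b^\pi(\nu_0)$ gives $H(b)\ge h(\nu_0)$, and equality forces (A.2). If the indices are distinct, (A.2) fixes all coordinates but one, and $\nu_0$ fixes the last.

Replacing $c$ by $-c$ turns $H$ into $-H$ and $\tau_j$ into $-\bar\tau_j$. This gives the statements about $\bar h$. □

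*Proof of Theorem 3.1.* We proceed through three claims.

*Claim* (1): *$h$ is positive and $\nu/h(\nu)$ is strictly increasing on $[1,N]$.*

By (3.2) and Lemma 3.1, $C(I_\pi(n))=n/h(n)$ for regular $n$. These samples are nested, so by Lemma 2.1 the numbers $h(M_p)/M_p$ are positive and strictly decreasing in $p$. Between consecutive $M_p$ the function $h(\nu)/\nu$ is affine in $1/\nu$. The claim follows.

*Claim* (2): *The bounds* (3.4) *hold and are attained as stated.*

Let $z\ne0$ be a non-negative vector supported on $L$, and let $z(\gamma)$ be its sum over the leaves of $\gamma$. Define

$$
\nu_j:=\frac{z^TB_jz}{z^Tz}=\frac1{z^Tz}\sum_{\gamma\text{ at scale }j}z(\gamma)^2,\qquad b_j:=\frac{\nu_j}{\nu_{j+1}}.
$$

Then $\nu_D=1$. Non-negativity gives $b_j\ge1$. The Cauchy–Schwarz inequality gives $b_j\le P_j$ and $\nu_0\le n$. By (2.2) and (3.1),

$$
\frac{(\mathbf 1^Tz)^2}{z^TQz}=\frac{\nu_0}{H(b)}. \tag{A.3}
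$$

For the upper bound take $z=Q_L^{-1}\mathbf 1$, which is positive on $L$ by Lemma 2.1. The left side of (A.3) is then $C(L)$. Lemma 3.1 and Claim (1) give

$$
C(L)=\frac{\nu_0}{H(b)}\le\frac{\nu_0}{h(\nu_0)}\le\frac n{h(n)}. \tag{A.4}
$$

For the lower bound take $z$ to be the indicator of $L$, so that $\nu_0=n$. Cauchy–Schwarz and Lemma 3.1 give

$$
C(L)\ge\frac{n^2}{\mathbf 1^TQ_L\mathbf 1}=\frac n{H(b)}\ge\frac n{\bar h(n)}. \tag{A.5}
$$

Attainment at regular sizes follows from (3.2) and Lemma 3.1.

*Claim* (3): *The uniqueness statements hold.*

Let $n=kM_{p-1}$ be regular, let the $\tau_j$ be distinct, and let $L$ be optimal. Equality in (A.4) forces $\nu_0=n$ and $b=b^\pi(n)$. The first condition means that $z$ is constant on $L$.

Call $\gamma$ occupied if $L_\gamma\ne\emptyset$. If $b_j=1$, each occupied node at scale $j$ has exactly one occupied child. If $b_j=P_j$, each such node divides its sample equally among all its children. One of these cases applies at every scale other than $\pi_p$.

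Working down from the root, each occupied node at scale $\pi_p$ holds $\nu_{\pi_p}$ sampled leaves. Working up from the leaves, each of its occupied children holds $\nu_{\pi_p+1}$. It therefore has $b_{\pi_p}=k$ occupied children. So at every scale $j$ each occupied node has $b_j$ occupied children, and $L$ is equivalent to $I_\pi(n)$.

Equality in (A.5) forces $b=b^{\bar\pi}(n)$ when the $\bar\tau_j$ are distinct, and the same argument applies. □

We now prepare the proof of Theorem 4.1, and assume a unimodal progression. A function $f$ on $\{0,\dots,M\}$ with $f(0)=0$ is *extended* to $\mathbb Z$ by the rule $f(r+M)=f(r)+f(M)$.

For $\beta$ at scale $i>m$ and $0\le r\le N_i$, let $g_i(r)$ be the value of $C_\beta$ on the $r$ leftmost leaves of $\beta$. Extend $g_i$ to $\mathbb Z$. By Lemma 2.1, $g_i$ is increasing and $g_i(N_i)=N_i/\lambda_i$. For $i<D$ we have $g_i=\phi_{d_i}\circ g_{i+1}$ on $\{0,\dots,N_i\}$.

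For $u,w>0$ and $0\le r\le N_i$ define

$$
X^i_{u,w}(r):=u^2\phi_\delta(g_i(r)),\qquad \delta:=\frac{u/w-\lambda_i}{N_i}, \tag{A.6}
$$

and extend this function to $\mathbb Z$. With $\theta_r:=\lambda_ig_i(r)/N_i\in[0,1]$, we have

$$
y_r:=\frac{1+\delta g_i(r)}u=\frac{1-\theta_r}u+\frac{\theta_r}{\lambda_iw}>0.
$$

Thus (A.6) is well defined, $X^i_{u,w}(N_i)=N_iuw$, and

$$
X^i_{u,w}(r+1)-X^i_{u,w}(r)=\frac{g_i(r+1)-g_i(r)}{y_r\,y_{r+1}},\qquad 0\le r<N_i. \tag{A.7}
$$

For $i<D$ and $0\le r\le N_i$, (2.3) also gives

$$
X^i_{u,w}(r)=u^2\phi_{\delta'}(g_{i+1}(r)),\qquad \delta':=\delta+d_i=\frac{u/w-\lambda_{i+1}}{N_i}. \tag{A.8}
$$

When $u/w=\lambda_{i+1}$, both $X^i_{u,w}$ and $X^{i+1}_{u,w}$ equal $u^2g_{i+1}$ on all of $\mathbb Z$. On the cone $u\ge\lambda_{m+1}w>0$ we may therefore define $X_{u,w}:=X^i_{u,w}$, using any $i>m$ with $\lambda_i\le u/w\le\lambda_{i+1}$. The scale of a settled bucket is such an $i$.

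**Lemma A.1.** (i) *Each $X_{u,w}$ is superadditive on $\mathbb Z$. In particular, so is $g_i=X_{1,1/\lambda_i}$ for $i>m$.*

(ii) *For points of the cone with $u'\le u$ and $w'\le w$, we have $X_{u',w'}(r)\le X_{u,w}(r)$ when $r\ge0$, and the reverse inequality when $r\le0$.*

*Proof.* (i) We use descending induction on the scale $i$ in the definition of $X:=X_{u,w}$. For $i=D$ the function is linear.

Let $i<D$. Then $g:=g_{i+1}$ is superadditive by induction. By (A.8), $X=\psi\circ g$ on $\{0,\dots,N_i\}$ with $\psi:=u^2\phi_{\delta'}$. The function $\psi$ is increasing and convex on $[0,g(N_i)]$, because $\delta'\le0$ and $1+\delta'g(N_i)=u/(\lambda_{i+1}w)>0$.

The difference $X(r_1+r_2)-X(r_1)-X(r_2)$ has period $N_i$ in each variable, so we may assume $0\le r_1,r_2\le N_i$. Put $r_+:=\min\{r_1+r_2,N_i\}$ and $r_-:=r_1+r_2-r_+$. Both $r_1$ and $r_2$ lie in $[r_-,r_+]$, and

$$
g(r_+)+g(r_-)=g(r_1+r_2)\ge g(r_1)+g(r_2).
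$$

So the interval $[g(r_1),g(r_+)]$ is at least as long as $[g(r_-),g(r_2)]$ and starts no further left. The increase of $\psi$ over the first is therefore at least its increase over the second. That is,

$$
X(r_1)+X(r_2)\le X(r_+)+X(r_-)=X(r_1+r_2).
$$

(ii) Within a sector $\lambda_i\le u/w\le\lambda_{i+1}$, each $y_r$ is non-increasing in $u$ and in $w$. By (A.7) and periodicity, every increment of $X_{u,w}$ on $\mathbb Z$ is non-decreasing in both parameters.

The segment from $(u',w')$ to $(u,w)$ stays in the cone and divides into finitely many pieces, each within one sector. Hence every increment of $X_{u',w'}$ is at most the corresponding increment of $X_{u,w}$. Both functions vanish at $0$, and the claim follows. □

**Lemma A.2.** *Consider a list of settled buckets along which $u_k$ and $w_k$ are both non-increasing. Let bucket $k$ have $n_k$ leaves, and put $X_k:=X_{u_k,w_k}$. Among integers $0\le r_k\le n_k$ with sum $n$, the sum $\sum_kX_k(r_k)$ is maximized by filling the buckets in order.*

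*Proof.* Choose $q$ so that $r^*:=n-\sum_{k<q}n_k$ lies in $[0,n_q]$. For $k\ge q$, Lemma A.1(ii) gives $X_k(r_k)\le X_q(r_k)$. For $k<q$ it gives

$$
X_k(r_k)=X_k(n_k)+X_k(r_k-n_k)\le X_k(n_k)+X_q(r_k-n_k),
$$

since $r_k-n_k\le0$. Add these inequalities and use the superadditivity of $X_q$. The result is

$$
\sum_kX_k(r_k)\le\sum_{k<q}X_k(n_k)+X_q(r^*).
$$

The right side is the value obtained by filling in order. □

*Proof of Theorem 4.1.* Say that a list *represents* a set function $F$, with $F(\emptyset)=0$, if the following holds for each bucket $(\beta,u,w)$ at scale $i$ and each $0\le r\le N_i$. Adding the $r$ leftmost leaves of $\beta$ to the leaves of all earlier buckets raises $F$ by $X^i_{u,w}(r)$.

Call a list *ordered* if, whenever a bucket with scale and parameters $(i,u,w)$ is immediately followed by one with $(i',u',w')$,

$$
u'\le u,\qquad w'\le w,\qquad u'\le\lambda_{\min\{i,i'\}+1}\,w. \tag{A.9}
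$$

We prove the following statement for nodes $\gamma$ at scales $m+1,m,\dots,1$ in turn:

> $(\ast)$ The list of $\gamma$ is ordered, consists of settled buckets, and represents $C_\gamma$. Each initial segment of its leaves maximizes $C_\gamma$ for its size.

*Initial condition.* At scale $m+1$ the single bucket is settled and represents $C_\gamma$, since $X^{m+1}_{1,1/\lambda_{m+1}}=g_{m+1}$. It remains to show that $C_\beta(L)\le g_i(|L_\beta|)$ for $\beta$ at any scale $i>m$. This is clear for $i=D$. For $i<D$, descending induction and Lemma A.1(i) give

$$
\sum_kC_{\beta k}(L)\le\sum_kg_{i+1}(|L_{\beta k}|)\le g_{i+1}(|L_\beta|).
$$

Applying $\phi_{d_i}$ gives the bound.

*Step* (a). Suppose $(\ast)$ holds for the children of a node $\gamma$ at scale $j\le m$. Their lists have identical scales and parameters. Two neighbors in the merged list either have the parameters of neighbors in a child's list, or are copies of one settled bucket. In both cases (A.9) holds. Merging preserves the order within each child's list, so the merged list represents $F:=\sum_kC_{\gamma k}$.

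Given $L$, replace each $L_{\gamma k}$ by the initial segment of equal size in that child's list. This does not decrease $F$, and the resulting value is a sum of the form in Lemma A.2. Hence the initial segments of the merged list maximize $F$. By Lemma 2.1 they maximize $C_\gamma=\phi_{d_j}\circ F$.

For $j=0$ this is the optimality asserted in the theorem. For $j\ge1$, Steps (b) and (c) leave the order of the leaves unchanged, so only the first sentence of $(\ast)$ remains to be checked.

*Step* (b). For $d,S\ge0$ and $0\le r\le N_i$ we have

$$
\phi_d\big(S+X^i_{u,w}(r)\big)-\phi_d(S)=X^i_{\hat u,\hat w}(r), \tag{A.10}
$$

where

$$
\hat u:=\frac u{1+dS},\qquad \hat w:=\frac w{1+d(S+N_iuw)}.
$$

Indeed, substituting (A.6) shows that the left side is $\hat u^2\phi_{\hat\delta}(g_i(r))$, with

$$
\hat\delta=\delta+\frac{du^2}{1+dS}=\frac{\hat u/\hat w-\lambda_i}{N_i}.
$$

Taking $d=d_j\ge0$, we see that the rescaled list represents $C_\gamma$.

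The divisors in Step (b) are non-decreasing along the list. This preserves the first two inequalities of (A.9) and the condition $u\ge\lambda_iw$. The third inequality is preserved because $w$ and the following $u'$ are divided by the same number.

*Step* (c). Let $(\beta,u,w)$ be unsettled, so that $\delta'>0$ in (A.8). Put $d:=\delta'/u^2$ and $S_k:=ku^2N_{i+1}/\lambda_{i+1}$. For $0\le k<P_i$ and $0\le r\le N_{i+1}$, (A.8) reads

$$
X^i_{u,w}(kN_{i+1}+r)=\phi_d\big(S_k+X^{i+1}_{u,\,u/\lambda_{i+1}}(r)\big).
$$

By (4.1), $u/(1+dS_k)=v_k$. Identity (A.10) therefore shows that the list still represents $C_\gamma$ after the split.

We have $u=v_0>v_1>\dots>v_{P_i}=\lambda_{i+1}w$, so the new triples are buckets. They satisfy (A.9) among themselves, the third inequality because $\lambda_{i+1}\le\lambda_{i+2}$. It remains to compare them with their neighbors.

- Let $(u^-,w^-)$ belong to the preceding bucket. Before the split, (A.9) gave $u\le u^-$ and $u\le\lambda_{i+1}w^-$. The first new bucket therefore has $v_0\le u^-$ and $v_1/\lambda_{i+1}\le w^-$.
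- Let $(u^+,w^+)$ belong to the following bucket. The last new bucket has parameters $(v_{P_i-1},w)$. Before the split, (A.9) gave $w^+\le w$ and $u^+\le\lambda_{i+1}w\le v_{P_i-1}$.

For both neighbors, the third inequality of (A.9) involves the same two parameters as before, and its factor $\lambda$ has not decreased. Thus each split keeps the list ordered. When Step (c) ends all buckets are settled, which proves $(\ast)$.

Finally, by symmetry only one list per scale needs to be computed. The list at scale $j$ has at most $N_j$ buckets. A split into $P_i$ buckets costs $O(P_i)$ and lengthens the list by $P_i-1$. Scale $j$ therefore costs $O(N_j)$ operations, and $\sum_jN_j\le2N$. □

*Proof of Theorem 4.2.* Let the root be the sum of the leaves. First take $d_j=-7$, $d_{j+1}=15$, $d_D=6$, and all other $d_i$ equal to zero. The eigenvalues are $6$, $6+15N_{j+1}$ and $6+N_{j+1}$, so $Q$ is positive definite.

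By (2.4), a node at scale $j+1$ holding $r$ sampled leaves has $C_\gamma=r/(6+15r)$. This is concave in $r$, so a node at scale $j$ does best by dividing its sample as evenly as possible. Its largest capacities for $1,2,3,4$ leaves are then

$$
\frac5{70},\quad\frac{20}{70},\quad\frac{26}{70},\quad\frac{35}{70}.
$$

The total capacity is the sum of $C_\gamma$ over the nodes at scale $j$, of which there are at least two. In units of $1/70$, the allocations $3$, $2+1$ and $1+1+1$ among these nodes yield at best $26$, $25$ and $15$. The allocations $4$, $3+1$, $2+2$, $2+1+1$ and $1+1+1+1$ yield at best $35$, $31$, $40$, $30$ and $20$.

Every optimal sample of size $3$ thus lies below one node at scale $j$. Every optimal sample of size $4$ has two leaves below each of two such nodes. No sample of the first kind lies in one of the second.

Now give the vanishing $d_i$, $1\le i<D$, sufficiently small values of the prescribed signs. The matrix $Q$ stays positive definite, and by continuity every non-optimal sample stays non-optimal. □
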